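# Feature and Feature Group Selection with the Optimal Approximation Ratio through Fractional Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bi-level selection seeks the best least squares fit that uses few features and few feature groups. Xiang, Yang and Ye showed that sparse group hard thresholding reaches a neighborhood of the global optimum when the restricted isometry constant $\delta$ of order three is below $1/2$. The radius of that neighborhood diverges as $\delta\to1/2$, and the resulting bound on the objective loses a constant factor even as $\delta\to0$. We determine how close to the optimal value an efficient method can get. (1) We run hard thresholding on fractional supports and prove that, for every $\delta\le1/2$ and every response vector, it finds in polynomial time a feasible solution within a factor $(1+\delta)/(1-\delta)+\varepsilon$ of the optimum. More generally, it attains the restricted condition number $\kappa$ of any order $t\ge3$ with $\kappa\le t$. (2) We prove that this ratio is optimal under the Small-Set Expansion Hypothesis. For per-group budgets, which the same algorithm handles, it is optimal unless P = NP.

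**Keywords:** feature selection, bi-level learning, hard thresholding, restricted isometry, approximation algorithms

## 1. INTRODUCTION

Features in high-dimensional regression often come in groups, and a useful model should be sparse at both levels. Let $A\in\mathbb R^{n\times p}$ be a design matrix and $y\in\mathbb R^n$ a response, and let the features be partitioned into groups. Call a set of features *admissible* if it has at most $s_1$ elements and meets at most $s_2$ groups. The bi-level selection problem is

$$\text{minimize } f(x)=\tfrac12\|Ax-y\|^2\quad\text{subject to } \operatorname{supp}(x)\text{ admissible}.\tag{1}$$

We write $x^*$ for a global minimizer and $e^*=y-Ax^*$.

Xiang, Yang and Ye [1] computed the projection onto the feasible set, called SGHT, by dynamic programming. They then analyzed the iteration $x\leftarrow\mathrm{SGHT}(x-\nabla f(x)/L)$ with $L=1$. Let $\delta_s$ and $\delta^g$ be the restricted isometry (RIP) constants for $s$ features and for $g$ groups. Put $c_1=\min\{\delta_{3s_1},\delta^{3s_2}\}$ and $c_2=\min\{\delta_{2s_1},\delta^{2s_2}\}$. Their main theorem states that for $c_1<1/2$,

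$$\|x^k-x^*\|\le(2c_1)^k\|x^0-x^*\|+\frac{2\sqrt{1+c_2}}{1-2c_1}\|e^*\|,\tag{2}$$

and that $4c_2$ may replace $2c_1$ when $c_2<1/4$. Through the triangle inequality, (2) bounds the limiting ratio $f(x^k)/f(x^*)$ by a quantity that is at least 9 and diverges as $c_1\to1/2$.

Related work mostly concerns single-level sparsity and follows three lines. The first weakens the RIP condition in bounds of type (2). Zhao and Luo [2] reach $\delta_{3s}<(\sqrt5-1)/2$. Xie [3] reaches about $0.357$ for $\delta_{2s}$, and about $0.378$ for hard thresholding pursuit [4]. The second line matches the optimal value by selecting more features than allowed [5, 6]. Lin, Mirrokni and Woodruff [7] use small-set expansion to show that this overhead must grow almost linearly with the condition number. The third line keeps the budget and approximates the objective. Residual guarantees are known when the coherence is small relative to the sparsity [8] and when a ridge penalty is added [9]. Guarantees for the explained variance [10] give no multiplicative bound on the residual. To our knowledge, the best ratio achievable for (1) under RIP was not known, even without groups.

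Our contributions are as follows.

1. We give an algorithm whose output is feasible and whose approximation ratio is $(1+c_1)/(1-c_1)\le3$ for all $c_1\le1/2$. This covers both hypotheses of [1]. The radius in (2) shrinks by a factor of at least $\sqrt2$ and stays bounded.
2. We prove matching hardness results, and we show that the iteration of [1] cannot attain this ratio.

Section 2 describes the algorithm. Section 3 proves the key inequality, and Section 4 states the convergence theorem. Section 5 gives the lower bounds and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, $\mathbf 1_T$ is the indicator vector of $T$, and $v_T=\mathbf 1_T\circ v$.

## 2. OPTIMIZATION ALGORITHM

### 2.1 Fractional Supports

A *fractional support* is the vector $\pi$ of inclusion probabilities $\pi_i=\Pr[i\in T]$ of a random admissible set $T$. For $\lambda>0$ define

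$$\Phi_\lambda(\pi)=\min_{z:\ \operatorname{supp}(z)\subseteq\operatorname{supp}(\pi)}\ \|y-Az\|^2+\lambda\sum_{i:\,\pi_i>0}\frac{1-\pi_i}{\pi_i}z_i^2 .\tag{3}$$

This is a ridge regression, and for $\pi=\mathbf 1_T$ it is least squares on $T$. Algorithm 1 decreases $\Phi_L$ by Frank–Wolfe steps whose directions come from SGHT.

> **Algorithm 1** Fractional Sparse Group Hard Thresholding
>
> **Input:** $A$, $y$, $s_1$, $s_2$, $L>0$, a feasible $x^0$.
>
> Set $T_0\leftarrow\operatorname{supp}(x^0)$ and $\pi\leftarrow\mathbf 1_{T_0}$. For $k=1,2,\dots$:
>
> 1. Let $z$ attain $\Phi_L(\pi)$, and set $w\leftarrow z-\nabla f(z)/L$.
> 2. Set $T_k\leftarrow\operatorname{supp}(\mathrm{SGHT}(w))$. This set maximizes $\|w_T\|$ over admissible $T$.
> 3. Let $x^k$ be the best of the least squares fits on $T_0,\dots,T_k$.
> 4. Set $\Delta\leftarrow\|w_{T_k}\|^2-\sum_i\pi_iw_i^2$ and $u\leftarrow w_{T_k}-z$.
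> 5. If $\Delta=0$, set $\gamma\leftarrow0$. Otherwise take the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma(\|Au\|^2-L\|u\|^2)\le L\Delta/2$.
> 6. Set $\pi\leftarrow(1-\gamma)\pi+\gamma\mathbf 1_{T_k}$.

We call $\Delta$ the *gap* at $\pi$. It is nonnegative because $\sum_i\pi_iw_i^2=\mathbb E\|w_T\|^2$.

### 2.2 Step Size

We use the model-based form of RIP [11]. Say that $A$ has *bounds $(\mu,\kappa)$ of order $t$*, where $\mu>0$, if

$$\mu\|v\|^2\le\|Av\|^2\le\kappa\mu\|v\|^2\tag{4}$$

whenever $v$ is supported on a union of $t$ admissible sets. If $c_1\le\delta<1$, then (4) holds with $t=3$, $\mu=1-\delta$ and $\kappa=(1+\delta)/(1-\delta)$. The same holds with $t=2$ if $c_2\le\delta$. Table 1 lists the parameter $L$ and the ratio $\rho$ that we obtain.

**Table 1: Parameters and approximation ratios.**

| Row | Order $t$ | $\kappa$ | Sufficient condition | $L/\mu$ | Ratio $\rho$ |
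|---|---|---|---|---|---|
| 1 | $3$ | $\kappa\le3$ | $c_1\le1/2$ | $1+\frac{\kappa-1}{5\kappa}$ | $\kappa$ |
| 2 | $t\ge4$ | $\kappa\le t$ | $\min\{\delta_{ts_1},\delta^{ts_2}\}\le\frac{t-1}{t+1}$ | $1+\frac{\kappa-1}{2t\kappa}$ | $\kappa$ |
| 3 | $3$ | $13/3$ | $c_1\le5/8$ | $9/8$ | $15$ |
| 4 | $2$ | $7/3$ | $c_2\le2/5$ | $14/11$ | $11$ |

*Remark 1.* The ingredients of the algorithm are known. With $\gamma\equiv1$ it is hard thresholding pursuit [4]. The inner problem (3) is, after a change of variables, that of the COMBSS relaxation [12], which is related to the Boolean relaxation of [13]. Frank–Wolfe steps on such a relaxation appear in [14]. Our contribution is the choice of $L$ and the global guarantee.

*Remark 2.* The analysis uses only two properties of the model: subsets of admissible sets are admissible, and Step 2 can be carried out exactly. It therefore also covers a separate feature budget in each group.

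## 3. APPROXIMATE OPTIMALITY OF FRACTIONAL SUPPORTS

In this section we show that a small gap certifies a nearly optimal solution. The difficulty is that $z$ may be dense, so (4) does not apply to it. Dividing $A$ and $y$ by $\sqrt\mu$ and $L$ by $\mu$ leaves the iterates unchanged, so we assume $\mu=1$. We also assume (4) for some $t\ge2$, and write $\theta=\kappa-1$ and $q_i=1-\pi_i$.

**LEMMA 1.** *Let $T$ be a random admissible set with inclusion probabilities $\pi$. For a fixed vector $a$, the vector $Y=a_T-\pi\circ a$ satisfies*

$$\mathbb E\|Y\|^2\le\mathbb E\|AY\|^2\le\kappa\,\mathbb E\|Y\|^2.$$

*Moreover, the least squares fit $x$ on some possible value of $T$ satisfies $2f(x)\le\Phi_\kappa(\pi)$.*

PROOF. Let $T'$ be an independent copy of $T$. Then $\mathbb E\|AY\|^2=\frac12\mathbb E\|A(a_T-a_{T'})\|^2$, and likewise without $A$. So (4) gives the first claim. For the second, let $z'$ attain $\Phi_\kappa(\pi)$ and choose $a$ with $\pi\circ a=z'$. Then

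$$\mathbb E\|y-Aa_T\|^2=\|y-Az'\|^2+\mathbb E\|AY\|^2\le\|y-Az'\|^2+\kappa\sum_i\pi_iq_ia_i^2=\Phi_\kappa(\pi).\qquad\square$$

The next lemma extends (4) to dense vectors. Random sparsification for this purpose goes back to Maurey; see also Oliveira's transfer principle [15]. We use Horvitz–Thompson weights on a union of samples, which makes the loss small on coordinates with $\pi_i$ near 1.

**LEMMA 2.** *Let $S$ be admissible and $N=\operatorname{supp}(\pi)\setminus S$. Put $D_i=0$ on $S$ and $D_i=q_i^{t-1}/(1-q_i^{t-1})$ on $N$. Every $v$ supported on $S\cup N$ satisfies*

$$\sum_i(1-\theta D_i)v_i^2\le\|Av\|^2\le\sum_i(\kappa+\theta D_i)v_i^2 .$$

PROOF. Let $U$ be the union of $S$ and independent copies $T^{(1)},\dots,T^{(t-1)}$ of $T$. Then $\Pr[i\in U]=1/(1+D_i)$ on $S\cup N$. Define $\hat v_i=(1+D_i)v_i$ on $U$ and $\hat v_i=0$ elsewhere. We have $\mathbb E\hat v=v$ and $\mathbb E\|\hat v-v\|^2=\sigma$, where $\sigma=\sum_iD_iv_i^2$.

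Let $M_j=\mathbb E[\hat v\mid T^{(1)},\dots,T^{(j)}]$. Given the first $j-1$ sets, coordinate $i$ of $M_j$ depends only on whether $i\in T^{(j)}$. Hence $M_j-M_{j-1}=a_{T^{(j)}}-\pi\circ a$ for a vector $a$ determined by those sets. Lemma 1 and the orthogonality of martingale increments give

$$\sigma\le\mathbb E\|A(\hat v-v)\|^2\le\kappa\sigma.$$

By (4), $\|v\|^2+\sigma\le\mathbb E\|A\hat v\|^2\le\kappa(\|v\|^2+\sigma)$. Both bounds now follow from $\|Av\|^2=\mathbb E\|A\hat v\|^2-\mathbb E\|A(\hat v-v)\|^2$. $\square$

Define $\beta(q)=q^{t-1}/(1+q+\dots+q^{t-2})$, so that $\pi_iD_i=\beta(q_i)$ on $N$.

**PROPOSITION 1.** *Suppose that $1\le L\le\kappa\le\rho$, that*

$$L^2(\rho\theta+1)\le\rho\kappa,\tag{5}$$

*and that for all $q\in(0,1)$, with $\beta=\beta(q)$,*

$$H(q):=\rho(2L-1)-\kappa+\frac{(\rho-1)L^2q}{\kappa(1-q)+\theta\beta}+\frac{(\kappa-L)^2q}{\kappa+\theta\beta}-\frac{\rho\theta\beta}{q}\ge0.\tag{6}$$

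*Then every fractional support $\pi$, with gap $\Delta$, satisfies*

$$\Phi_L(\pi)\le\Phi_\kappa(\pi)\le\rho\,(\|e^*\|^2+\Delta).$$

PROOF. The first inequality holds because $L\le\kappa$. Let $z$ and $w$ be as in Step 1, and put $r=y-Az$ and $g=A^Tr$. The normal equations of (3) read $g_i=Lq_iz_i/\pi_i$ for $\pi_i>0$. Since $w=z+g/L$, we obtain on all coordinates

$$z=\pi\circ w,\qquad g=L\,q\circ w.\tag{7}$$

Take $S=\operatorname{supp}(x^*)$ and write $\beta_i=\beta(q_i)$. We apply Lemma 2 three times.

First, let $h=z-x^*$, so that $\|e^*\|^2=\|r\|^2+2\langle g,h\rangle+\|Ah\|^2$. On $S$ we have $2g_ih_i+h_i^2\ge-g_i^2$, and on $N$ we have $h_i=\pi_iw_i$. The lower bound of Lemma 2 gives

$$\|e^*\|^2\ge\|r\|^2-\sum_SL^2q_i^2w_i^2+\sum_N\pi_i(2Lq_i+\pi_i-\theta\beta_i)w_i^2.\tag{8}$$

Second, $\|r\|^2\ge2\langle g,v\rangle-\|Av\|^2$ for every $v$. Take $v_i=g_i/(\kappa+\theta D_i)$ on $S\cup N$ and zero elsewhere. The upper bound of Lemma 2 gives

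$$\|r\|^2\ge\sum_S\frac{L^2q_i^2}{\kappa}w_i^2+\sum_N\frac{L^2\pi_iq_i^2}{\kappa\pi_i+\theta\beta_i}w_i^2.\tag{9}$$

Third, test $\Phi_\kappa(\pi)$ with $z-d$, where $d$ is supported on $N$. By (7) and Lemma 2, the value is at most

$$\|r\|^2+\kappa\sum_{S\cup N}\pi_iq_iw_i^2+\sum_N\Big(\frac{\kappa+\theta\beta_i}{\pi_i}d_i^2-2(\kappa-L)q_iw_id_i\Big).$$

Minimizing over $d$ gives

$$\Phi_\kappa(\pi)\le\|r\|^2+\kappa\sum_{S\cup N}\pi_iq_iw_i^2-\sum_N\frac{(\kappa-L)^2\pi_iq_i^2}{\kappa+\theta\beta_i}w_i^2.\tag{10}$$

Finally, since $S$ is admissible,

$$\Delta\ge\sum_Sq_iw_i^2-\sum_N\pi_iw_i^2.\tag{11}$$

Insert (8), (10) and (11) into $\rho(\|e^*\|^2+\Delta)-\Phi_\kappa(\pi)$, and bound the remaining term $(\rho-1)\|r\|^2$ by (9). This gives a lower bound $\sum_{S\cup N}C_iw_i^2$. For $i\in S$, using $\kappa\le\rho$ and then (5),

$$C_i=\rho q_i-\kappa\pi_iq_i-\rho L^2q_i^2+\frac{\rho-1}{\kappa}L^2q_i^2\ \ge\ q_i^2\Big(\rho-\frac{L^2(\rho\theta+1)}{\kappa}\Big)\ge0.$$

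For $i\in N$, we have $C_i=0$ if $q_i=0$, and $C_i=\pi_iq_iH(q_i)\ge0$ otherwise. $\square$

## 4. CONVERGENCE ANALYSIS

Our main result bounds both the objective and the distance to the global optimum, with no assumption on $y$.

**THEOREM 1.** *Let $A$ have bounds $(\mu,\kappa)$ of order $t$, with $t,\kappa,L,\rho$ as in a row of Table 1, and put $B=8\kappa\rho$. For every $y$ and every feasible $x^0$, the iterates of Algorithm 1 are feasible and satisfy, for all $k\ge1$,*

$$f(x^{2k})\le\rho\Big(1+\frac{B}{\sqrt k}\Big)f(x^*)+B\,e^{-k/B^2}f(x^0),\tag{12}$$

$$\|x^k-x^*\|^2\le\frac{2\kappa}{\mu}\big(f(x^k)+f(x^*)\big).\tag{13}$$

*After finitely many iterations, $f(x^k)\le\rho f(x^*)$. For rational data and fixed rational $\mu,\kappa$, an iterate with $f(x^k)\le(1+\varepsilon)\rho f(x^*)$ is reached in time polynomial in the input length and $1/\varepsilon$. In Rows 1 and 2, $\rho=\kappa$.*

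The proof is in Appendix A. In the notation of [1] it gives the following.

**COROLLARY 1.** *Suppose $c_1\le1/2$ or $c_2\le1/4$. Use Row 1 with $\mu=1-c_1$ and $\kappa=(1+c_1)/(1-c_1)$. After finitely many iterations,*

$$f(x^k)\le\frac{1+c_1}{1-c_1}f(x^*),\qquad\|x^k-x^*\|\le\frac{\sqrt{2(1+c_2)}}{(1-c_1)^{3/2}}\|e^*\|.$$

PROOF. The quadratic form $Q(v)=\|Av\|^2-\|v\|^2$ satisfies

$$Q(v_1+v_2+v_3)=\sum_{i<j}\big(\tfrac34Q(v_i+v_j)-\tfrac14Q(v_i-v_j)\big).$$

Apply this to three disjointly supported pieces, each with at most $s_1$ features or each with at most $s_2$ groups. This shows $c_1\le2c_2$, so $c_1\le1/2$ in both cases, and Theorem 1 gives the first bound.

The proof of (13) uses only bounds of order two, so its factor $\kappa/\mu$ may be replaced by $(1+c_2)/(1-c_2)^2$. The second bound follows from $c_2\le c_1$ and $1+\kappa=2/(1-c_1)$. $\square$

Since $(1-c_1)^{3/2}\ge1-\frac32c_1$, this radius is smaller than both radii of [1] by a factor of at least $\sqrt2$. It never exceeds $5\|e^*\|$. For single-level sparsity, the argument of Zhao and Luo [2] yields the radius $\varphi\sqrt{1+\delta_{2s}}\,\|e^*\|/(1-\varphi\delta_{3s})$ with $\varphi=(1+\sqrt5)/2$, and ours is smaller than this as well. Rows 3 and 4 give finite ratios on ranges that contain those of [2] and [3].

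These gains have a cost. The algorithm needs valid values of $\mu$ and $\kappa$, and each iteration solves linear systems. The rate in (12) is also generally slower than the rate in (2). Since $f(x^k)\le f(x^0)$, one can run the method of [1] first and use its output as $x^0$.

## 5. LOWER BOUNDS

### 5.1 Plain Hard Thresholding

The change of algorithm is necessary. Take two singleton groups, $s_1=s_2=1$, $0<\delta<1$, and

$$A^TA=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix},\qquad y=A\begin{pmatrix}a\\1\end{pmatrix},\qquad\max\{0,1-\delta-\delta^2\}<a<1.$$

Here $c_1=c_2=\delta$. At $x=(a+\delta,0)^T$ we have $-\nabla f(x)=(0,1-\delta^2)^T$. Thus $x$ is a fixed point of the iteration of [1] for every $L\ge1$, which includes all values allowed by its safeguarded Barzilai–Borwein rule.

We have $2f(x)=1-\delta^2$ and $2f(x^*)=a^2(1-\delta^2)$. For $\delta\le1/2$, the worst-case ratio of that iteration is therefore at least $(1-\delta-\delta^2)^{-2}$, which exceeds $(1+\delta)/(1-\delta)$. At $\delta=1/2$ the two values are 16 and 3.

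### 5.2 Arbitrary Efficient Algorithms

The Small-Set Expansion Hypothesis [16] concerns a regular graph on $p$ vertices with random walk matrix $W$. It asserts that for every $\zeta>0$ there is $\nu>0$ for which the following two cases are NP-hard to distinguish, where $m=\nu p$:

- some set $R$ of $m$ vertices has $\mathbf 1_R^TW\mathbf 1_R\ge(1-\zeta)m$;
- every set $R$ of $m$ vertices has $\mathbf 1_R^TW\mathbf 1_R\le\zeta m$.

**THEOREM 2.** *Fix $\mu>0$ and $1\le\rho'<\kappa$. Consider rational inputs for which all eigenvalues of $A^TA$ lie in $[\mu,\kappa\mu]$.*

*(a) Under the Small-Set Expansion Hypothesis, it is NP-hard to find a feasible $x$ for Problem (1) with $f(x)\le\rho'f(x^*)$.*

*(b) If admissibility is instead defined by a feature budget in each group, the same task is NP-hard without that hypothesis.*

The proof is in Appendix B. These matrices satisfy (4) at every order, so Rows 1 and 2 of Table 1 are optimal under the respective assumptions. In particular, suppose the hypothesis holds and P ≠ NP. Then for each $\delta\le1/2$, the approximation threshold of Problem (1) on designs with $c_1\le\delta$ is exactly $(1+\delta)/(1-\delta)$.

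## 6. CONCLUSIONS

Hard thresholding on fractional supports approximates bi-level selection within the restricted condition number while respecting both budgets. The guarantee holds on the whole range treated in [1] and is matched by hardness results. We do not claim that Rows 3 and 4 are optimal, or that $\kappa\le t$ is the largest range with ratio $\kappa$. It also remains to decide whether Theorem 2(a) follows from P ≠ NP alone.

## APPENDIX

## A. PROOF OF THEOREM 1

We keep the normalization $\mu=1$ and the notation of Section 3.

### A.1 The Conditions of Proposition 1

Every row of Table 1 has $1\le L\le\kappa\le\rho$. We check (5) and (6).

**Rows 1 and 2.** Both conditions are trivial for $\kappa=1$, so let $\kappa>1$. Put $\xi=\theta/\kappa$. Then $L=1+\alpha\xi/2$, where $\alpha=2/5$ for $t=3$ and $\alpha=1/t$ for $t\ge4$.

Condition (5) reads $L^2(1-\xi+\xi^2)\le1$. For $t=3$ it is equivalent to $16\xi+9\xi^2+\xi^3\le15$. This holds because $\xi\le2/3$, where the left side equals $404/27$. For $t\ge4$ it follows from $L^2\le e^{\xi/t}$ and $1-\xi+\xi^2=1-\xi/\kappa\le e^{-\xi/t}$.

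For (6), the identity $(\kappa-L)^2-\theta(\kappa-L^2)=\kappa(L-1)^2$ gives $(\kappa-L)^2\ge\theta(\kappa-L^2)$. After dividing (6) by $\theta$, it therefore suffices to prove

$$\alpha+\frac{q}{1+\xi\beta}\Big(1+\frac{L^2}{\kappa}\cdot\frac{q}{1-q+\xi\beta}\Big)\ge\frac{\kappa\beta}{q}.\tag{14}$$

The quantity $L^2/\kappa=(1+\alpha\xi/2)^2(1-\xi)$ decreases in $\xi$. So the left side of (14) decreases in $\kappa$ while the right side increases, and we may assume $\kappa=t$.

*Case $t=3$.* Here $\beta=q^2/(1+q)$ and $L^2=289/225\ge32/25$. It suffices to show

$$\frac25+\frac{3q(1+q)}{3+3q+2q^2}\Big(1+\frac{32}{25}\cdot\frac{q(1+q)}{3-q^2}\Big)-\frac{3q}{1+q}\ge0.$$

Multiplying the left side by $25(1+q)(3+3q+2q^2)(3-q^2)$ gives

$$\begin{aligned}&90-270q-9q^2+213q^3+313q^4+151q^5\\&\quad=q(1-2q)^2(159+115q+37q^2)+(90-429q+512q^2)+q^4+3q^5.\end{aligned}$$

This is positive because $429^2=184041<184320=4\cdot90\cdot512$.

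*Case $t\ge4$.* Let $b=(t-1)\beta$. The AM–GM inequality gives $b\le q^{t/2}\le q^2$. The right side of (14) is thus at most $q+q/(t-1)$. The left side is at least $1/t+qE$, where

$$E=\frac1{1+b/t}\Big(1+\frac q{t(1-q)+b}\Big).$$

If $q\le1-1/t$, then $1/t\ge q/(t-1)$. Also $E\ge1$, since $b\le q$ and $t(1-q)+b\le t$. This proves (14).

If $q>1-1/t$, then $q\ge3/4$ and $t(1-q)+b\le2$, so $E\ge\frac45\cdot\frac{11}8=\frac{11}{10}$. This suffices because $q/(t-1)-1/t\le q/12$.

**Row 3.** Condition (5) is $\frac{81}{64}\cdot51\le65$. For (6), use

$$\kappa(1-q)+\theta\beta=\frac{\kappa-q^2}{1+q},\qquad\frac1{\kappa-q^2}\ge\frac1\kappa+\frac{q^2}{\kappa^2},\qquad\kappa+\theta\beta\le6.$$

Rounding the positive coefficients down gives

$$H(q)\ge H_0(q):=14.4+1.7q+q(1+q)(4+0.9q^2)-\frac{50q}{1+q}.$$

We have $H_0''\ge8$ on $[0,1]$, $H_0(0.8)>0.12$ and $|H_0'(0.8)|<0.25$. Hence $H_0\ge0.12-0.25^2/16>0$.

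**Row 4.** Condition (5) is $196\cdot47\le121\cdot77$. Since $\beta=q$ and $\rho(2L-1)-\kappa=44/3=\rho\theta$, condition (6) holds too.

### A.2 Descent

We use a relative version of the Frank–Wolfe gap argument [17]. Let $\pi^j$ be the fractional support after $j$ iterations, $\Delta_j$ its gap, and $P_j=\Phi_L(\pi^j)$. We claim that $P_{j+1}\le P_j$ and

$$\Delta_j^2\le16\kappa^2P_j(P_j-P_{j+1}).\tag{15}$$

Both are clear if $\Delta_j=0$. Otherwise drop the index $j$, and let $T$ be the set chosen in Step 2. By (7), $P=\|r\|^2+L\sum_i\pi_iq_iw_i^2$. For $\pi^+=(1-\gamma)\pi+\gamma\mathbf 1_T$, test (3) with $\pi^+\circ w=z+\gamma u$. Expanding with (7) gives

$$\Phi_L(\pi^+)\le P-\gamma L\Delta+\gamma^2(\|Au\|^2-L\|u\|^2).$$

So the accepted step decreases $P$ by at least $\gamma\Delta/2$.

Put $b=\sum_Tq_iw_i^2$. Then $\Delta=b-\sum_{i\notin T}\pi_iw_i^2$, and

$$b=\sum_T\pi_iq_iw_i^2+\frac{\|g_T\|^2}{L^2}\le\kappa P,$$

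because $\|g_T\|^2\le\kappa\|r\|^2$. Let $T'$ be a random admissible set with inclusion probabilities $\pi$. Then $u=\mathbb E(w_T-w_{T'})$, so Jensen's inequality and (4) give

$$\|Au\|^2\le\kappa\Big(b+\sum_{i\notin T}\pi_iw_i^2\Big)\le2\kappa b\le2\kappa^2P.$$

Every $\gamma\le\Delta/(4\kappa^2P)$ therefore passes the test in Step 5. This threshold is less than 1, so the accepted step satisfies $\gamma\ge\Delta/(8\kappa^2P)$. The claim follows.

### A.3 The Objective

The vector $\pi^j$ comes from a distribution on $T_0,\dots,T_j$. Lemma 1 and Proposition 1 give, for $k\ge\max\{j,1\}$,

$$\max\{2f(x^k),P_j\}\le\Phi_\kappa(\pi^j)\le\rho(\|e^*\|^2+\Delta_j).\tag{16}$$

If $P_j>2\rho\|e^*\|^2$, then $\Delta_j\ge P_j/(2\rho)$, and (15) gives $P_{j+1}\le(1-B^{-2})P_j$. Since $P_0\le2f(x^0)$,

$$P_k\le\max\{2\rho\|e^*\|^2,\ 2e^{-k/B^2}f(x^0)\}.$$

Summing (15) over $k\le j<2k$ shows that some $j$ in this range has $\Delta_j\le4\kappa P_k/\sqrt k$. Substituting into (16) proves (12). The sequence $f(x^k)$ is nonincreasing and takes finitely many values, so it is eventually at most $\rho f(x^*)$.

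For the running time, put $\varepsilon'=\varepsilon/((1+\varepsilon)\rho)$. Stop when $\Delta_j\le\varepsilon'P_j$ or when the objective is zero. In the first case (16) gives $\Phi_\kappa(\pi^j)\le(1+\varepsilon)\rho\|e^*\|^2$, as required.

Until we stop, $P_j$ shrinks by the factor $1-\varepsilon'^2/(16\kappa^2)$ or better in each step. Also $2f(x^j)\le\Phi_\kappa(\pi^j)\le\kappa P_j$ for $j\ge1$. A nonzero least squares value on rational data is at least $2^{-\mathrm{poly}}$ in the input length, so we stop after polynomially many steps. Each $\gamma$ used is a power of two no smaller than $\varepsilon'/(8\kappa^2)$. Hence $\pi^j$, and every number computed from it, has polynomial length.

### A.4 The Distance

Let $x^k$ be the least squares fit on $T$, and put $S=\operatorname{supp}(x^*)$, $h=x^k-x^*$ and $e=y-Ax^k$. The normal equations give $(A^Te)_T=0$ and $(A^Te^*)_S=0$. Since $Ah=e^*-e$, in the original scaling,

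$$\mu\|h\|^2\le\|Ah\|^2=\langle Ah_{T\setminus S},e^*\rangle-\langle Ah_{S\setminus T},e\rangle\le\sqrt{\kappa\mu}\,\|h\|\sqrt{\|e^*\|^2+\|e\|^2}.$$

This proves (13). $\square$

## B. PROOF OF THEOREM 2

In both reductions there is a family $\mathcal R$ of $m$-element sets, and a support is admissible exactly when it is disjoint from some $R\in\mathcal R$. For an arbitrarily small constant $\eta>0$, we will construct a rational symmetric matrix $W$ for which the following cases are hard to distinguish:

- **Yes:** some $R\in\mathcal R$ has $\|W\mathbf 1_R-\mathbf 1_R\|\le\eta\sqrt m$.
- **No:** every $R\in\mathcal R$ has $\|W\mathbf 1_R\|\le\eta\sqrt m$.

**From $W$ to regression.** Choose positive rationals $a,b$ with $\mu\le a^2<b^2\le\kappa\mu$ and $b^2/a^2>\rho'$. Define

$$\psi(s)=a+(b-a)\frac{(1-s)^2}{s^2+(1-s)^2},\qquad A=\psi(W),\qquad y=A\mathbf 1.$$

The matrix $A$ is rational and computable in polynomial time, and its spectrum lies in $[a,b]$. We have $\psi(1)=a$ and $\psi(0)=b$. Both $\psi$ and $1/\psi$ are $C$-Lipschitz on $\mathbb R$ for some $C=C(a,b)$.

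In the Yes case, $x=\mathbf 1-\mathbf 1_R$ is feasible, and the spectral theorem gives $\|y-Ax\|=\|A\mathbf 1_R\|\le(a+C\eta)\sqrt m$.

In the No case, any feasible $x$ vanishes on some $R\in\mathcal R$. Therefore

$$m=\langle\mathbf 1-x,\mathbf 1_R\rangle\le\|y-Ax\|\,\|A^{-1}\mathbf 1_R\|\le\|y-Ax\|\,(b^{-1}+C\eta)\sqrt m.$$

The optimal values in the two cases are separated by the factor $[(a+C\eta)(b^{-1}+C\eta)]^{-2}$, which exceeds $\rho'$ for small $\eta$. It remains to construct $W$.

**Part (a).** Let $W$ be the random walk matrix of a small-set expansion instance, where we may assume $m\ge2$. Use singleton groups and $s_1=s_2=p-m$, so that $\mathcal R$ consists of all $m$-element sets. In the first case of the hypothesis, $\|W\mathbf 1_R-\mathbf 1_R\|^2\le2\zeta m$ because $\|W\|\le1$.

In the second case, fix $R$ and let $v=W\mathbf 1_R$. Its entries lie in $[0,1]$ and sum to $m$. Put $\tau=\zeta^{1/3}$ and $U=R\cup\{i:v_i>\tau\}$. Then $|U|\le2m/\tau$ and

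$$\|v\|^2\le\tau m+\mathbf 1_U^TW\mathbf 1_U.$$

A uniformly random $m$-element subset of $U$ contains any given one or two elements of $U$ with probability at least $\tau^2/8$. Since $W$ has nonnegative entries, averaging gives $\mathbf 1_U^TW\mathbf 1_U\le8\zeta m/\tau^2$. Thus $\|v\|^2\le9\zeta^{1/3}m$, and a small $\zeta$ suffices.

**Part (b).** We use Smooth Label Cover [18], as stated in [19, Theorem 2.1]. An instance consists of a regular graph on a vertex set $V$, a label set $[K]$, and maps $\phi_{eu},\phi_{ev}$ from $[K]$ to a finite set for each edge $e=uv$. A labeling $\sigma$ satisfies $e$ if $\phi_{eu}(\sigma_u)=\phi_{ev}(\sigma_v)$.

The cited theorem states that for every $\zeta>0$ there is $d=d(\zeta)$ such that, for every $\omega>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have two further properties:

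- every map is at most $d$-to-one;
- for each vertex $u$ and labels $i\ne j$, a random edge $e$ at $u$ has $\phi_{eu}(i)=\phi_{eu}(j)$ with probability at most $\omega$.

Take $\omega=\zeta^2/d^4$. The features are the pairs $(u,i)\in V\times[K]$. Each vertex forms a group with budget $K-1$, so $\mathcal R$ is the set of labelings and $m=|V|$. Let $W_{(u,i),(v,j)}$ be the fraction of edges $e$ at $u$ that lead to $v$ and have $\phi_{eu}(i)=\phi_{ev}(j)$. This matrix is symmetric because the graph is regular.

Fix a labeling $\sigma$ with corresponding set $R$. For a random edge $e=uv$ at $u$, let $E_i$ be the event $\phi_{eu}(i)=\phi_{ev}(\sigma_v)$. Then $a_{ui}:=(W\mathbf 1_R)_{(u,i)}=\Pr[E_i]$. The two properties give

$$\sum_ia_{ui}\le d,\qquad\Pr[E_i\cap E_j]\le\omega\quad(i\ne j).$$

If $\sigma$ satisfies every edge, then $a_{u\sigma_u}=1$ and all other $a_{ui}$ are at most $\omega$. Hence $\|W\mathbf 1_R-\mathbf 1_R\|^2\le\omega dm\le\zeta m$.

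Now suppose every labeling satisfies less than a $\zeta$ fraction of the edges. At each $u$, at most $d^2/\zeta$ labels have $a_{ui}>\zeta/d$. By Bonferroni's inequality, their values sum to at most $1+\omega d^4/\zeta^2=2$. Consequently

$$\sum_ia_{ui}^2\le\zeta+2\max_ia_{ui}.$$

Give each vertex $u$, independently and with equal probability, either the label $\sigma_u$ or a label maximizing $a_{ui}$. The expected fraction of satisfied edges is at least $\frac1{4m}\sum_u\max_ia_{ui}$, so this quantity is at most $\zeta$. It follows that $\|W\mathbf 1_R\|^2\le9\zeta m$. Taking $\zeta$ small completes the proof. $\square$
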